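\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url,tikz}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prop}{\mathcal{P}}
\newcommand{\Lsafe}{\mathcal{L}_{\mathtt{safe}}}
\newcommand{\Lreach}{\mathcal{L}_{\mathtt{reach}}}

\begin{document}

\title{A Short Proof that Safety Specifications Admit No PAC-MDP Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safety Specifications Admit No PAC-MDP Algorithm}
\institute{}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) algorithms for discounted rewards can guarantee
that, with high probability, only a bounded number of their outputs are far
from optimal. Alur, Bansal, Bastani, and Jothimurugan proved that no such
PAC-MDP guarantee is possible for safety specifications. Their proof, like the
concurrent one of Yang, Littman, and Carbin, shows that two environments have no
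good policy in common and then bounds the probability that the learner tells
them apart. We give a simpler proof, which takes a limit in one polynomial
identity and uses no auxiliary lemma. It excludes every accuracy
$\varepsilon<1$ and every failure probability $p<1$, and it also covers
reachability and limit-average rewards. The same idea rules out optimality
preserving reductions from safety and reachability to discounted rewards.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a controller for a Markov Decision Process (MDP)
has to be found by sampling transitions whose probabilities are unknown. A basic
requirement on such a controller is safety: a robot, for example, should never
hit an obstacle. One would like to learn safe controllers with a Probably
Approximately Correct (PAC-MDP) guarantee. This asks that, with probability at
least $1-p$, all but $N$ of the policies proposed by the learner be
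$\varepsilon$-optimal, where $N$ does not depend on the transition
probabilities.

Alur, Bansal, Bastani, and Jothimurugan \cite[Theorem~9]{alur} showed that no
algorithm has this guarantee. The reason is that a tiny risk, taken at every
step, is hard to observe but leads to certain failure. Existing proofs make this
precise in two stages. They first show that no policy, however it randomizes and
uses its history, is good in both of two similar MDPs. They then isolate the
event that the learner sees no rare transition, estimate its probability, and
compare the behavior of the learner on this event across the MDPs.

In this paper, we prove the theorem without these two stages. We use an MDP
with $k$ branches in which only the first action matters, so the value of a
policy is simply the weight that it puts on the safe branch. The expected
weights that a learner puts on the branches are polynomials in the transition
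probabilities, and they sum to $1$. A PAC-MDP guarantee would force all of them
above $1/k$ at a single point.

Sections~\ref{sec:prelim} and~\ref{sec:spec} recall the definitions.
Section~\ref{sec:nopac} contains the proof, its variants, and a comparison with
the earlier proofs. Section~\ref{sec:red} applies the same idea to reductions.

\subsection*{Related Work}

The closest work, besides \cite{alur}, is that of Yang, Littman, and
Carbin~\cite{yang}. They proved concurrently that a formula of Linear Temporal
Logic (LTL) is PAC learnable only if it is decided within a bounded horizon. The
base case of their argument is the simplest earlier proof that we know, and we
discuss it in Section~\ref{sec:existing}. A similar rare-transition argument was
recently used for learning certificates~\cite{akshay}. PAC guarantees become
possible given more information about the MDP \cite{ashok,svoboda}, and
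convergence in the limit is possible without it~\cite{le}.

The ingredients of our proof are not new. The discontinuity of safety values
was observed by Littman et al.~\cite{littman}, and a self-loop with a rare exit
is used in both \cite{alur} and~\cite{yang}. An initial choice between branches
appears in \cite[Theorem~1]{alur}, and hiding one good arm among $k$ is standard
in lower bounds for bandits~\cite{auer}. It is classical that a statistic of
boundedly many coin tosses has an expectation polynomial in the bias, and that
continuity limits what sampling can achieve (see, for instance,
\cite{bahadur,keane}). Our contribution is the short proof obtained by combining
them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Decision Process.}
Fix a finite set $\prop$ of propositions. An MDP $\M=(S,A,s_0,P,L)$ has finite
sets $S$ and $A$ of states and actions, an initial state $s_0$, and a labeling
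$L:S\to2^{\prop}$. Action $a$ leads from $s$ to $s'$ with probability
$P(s,a,s')$. A policy $\pi$ assigns a distribution over actions to every finite
run, so it may be randomized and history-dependent. In particular,
$\pi(s_0)(a)$ is the probability that its first action is $a$.

\paragraph{Simulator.}
The learner knows $S$, $A$, $s_0$, and $L$, but has access to $P$ only through
two calls. The call \texttt{reset()} moves the simulator to $s_0$, which is also
where it starts. The call \texttt{step($a$)} moves it from its current state $s$
to a state drawn from $P(s,a,\cdot)$ and reports that state.

\section{Task Specification}\label{sec:spec}

\paragraph{Languages.}
For $X\subseteq\prop$, a run satisfies the \emph{safety} specification
$\Lsafe(X)$ if all of its labels are subsets of $X$. It satisfies the
\emph{reachability} specification $\Lreach(X)$ if one of its labels meets $X$.
We take $\prop=\{b\}$, so that $\Lsafe(\emptyset)$ says that $b$ never
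holds.\footnote{The examples in \cite{alur} label the safe states and ask that
$b$ always hold. Complementing the labels converts one convention into the
other.} The value $J^{\M}_{\phi}(\pi)$ is the probability that a run of $\M$
under $\pi$ satisfies $\phi$. We call $\pi$ \emph{$\varepsilon$-optimal} if
$J^{\M}_{\phi}(\pi)\ge\sup_{\pi'}J^{\M}_{\phi}(\pi')-\varepsilon$.

\paragraph{Learning Algorithms.}
In its $n^{\text{th}}$ iteration, a learning algorithm makes one call to the
simulator and outputs a policy $\pi_n$. Its calls and outputs are measurable
functions of the answers received so far and of a random seed that is
independent of the simulator. It may also be given $\phi$ and the parameters
$\varepsilon$ and $p$ below.

\begin{definition}[\cite{alur}]\label{def:pac}
A learning algorithm is PAC-MDP for a class of specifications if some function
$h$ has the following property for all $\varepsilon,p>0$. For every MDP $\M$ and
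every $\phi$ in the class, with probability at least $1-p$, the policy $\pi_n$
is $\varepsilon$-optimal for all but at most
$N=h(|S|,|A|,|\phi|,\frac1p,\frac1\varepsilon)$ indices~$n$.
\end{definition}

\section{Reinforcement Learning from Safety Specifications}\label{sec:nopac}

The first assertion below is Theorem~9 of \cite{alur}, and the second
strengthens it.

\begin{theorem}\label{thm:main}
No learning algorithm is PAC-MDP for the class of safety specifications. In
fact, the property in Definition~\ref{def:pac} cannot hold for even one pair
$\varepsilon,p\in\,]0,1[$.
\end{theorem}

Intuitively, the learner must put substantial weight on a branch whenever all
the other branches leak, however slowly. By continuity it must do so when
nothing leaks, and it cannot do this for every branch at once.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  st/.style={circle,draw,minimum size=7.5mm,inner sep=0pt}]
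\node[st,double] (s0) at (0,0) {$s_0$};
\node[st,double] (s1) at (3,0.9) {$s_1$};
\node at (3,0.1) {$\vdots$};
\node[st,double] (sk) at (3,-0.9) {$s_k$};
\node[st] (bad) at (6,0) {$\bot$};
\path[->]
 (s0) edge node[above,sloped] {$a_1\,/\,1$} (s1)
 (s0) edge node[below,sloped] {$a_k\,/\,1$} (sk)
 (s1) edge[loop above] node {$A\,/\,1-x_1$} (s1)
 (sk) edge[loop below] node {$A\,/\,1-x_k$} (sk)
 (s1) edge node[above,sloped] {$A\,/\,x_1$} (bad)
 (sk) edge node[below,sloped] {$A\,/\,x_k$} (bad)
 (bad) edge[loop right] node {$A\,/\,1$} (bad);
\end{tikzpicture}
\caption{The MDP $\M_x$. Edges show actions and probabilities, and double
circles mark the safe states.}
\label{fig:mdp}
\end{figure}

\begin{proof}
Suppose that an algorithm $\A$ has the property for $\phi=\Lsafe(\emptyset)$
and some $\varepsilon,p\in\,]0,1[$. Let $c=(1-p)(1-\varepsilon)/2$ and fix an
integer $k>1/c$. For $x\in[0,1]^k$, let $\M_x$ be the MDP in
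Figure~\ref{fig:mdp}: action $a_j$ leads from $s_0$ to $s_j$, and every action
leads from $s_j$ to the sink $\bot$ with probability $x_j$ and back to $s_j$
otherwise ($1\le j\le k$). Only $\bot$ is labeled $b$. These MDPs have the same
size, so they share one bound $N$, which we may take to be a positive integer.
Run $\A$ on $\M_x$ and define
$$g_j(x)=\E\Big[\frac1{2N}\sum_{n=1}^{2N}\pi_n(s_0)(a_j)\Big],
\qquad\text{so that}\qquad g_1(x)+\dots+g_k(x)=1.$$

Each $g_j$ is a polynomial in $x$. Indeed, there are finitely many possible
transcripts of the first $2N$ calls and answers. For a fixed seed, the
expectation is a sum over the transcripts consistent with that seed. Each term
is a number in $[0,1]$ that does not depend on $x$, times the product of the
transition probabilities along the transcript. Averaging over the seed only
averages the coefficients of these finitely many products.

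Now fix $j$, and let $x_j=0$ and $x_i=\delta>0$ for all $i\ne j$. A run that
takes branch $j$ is safe, and a run that takes any other branch reaches $\bot$
almost surely. So every policy $\pi$ has value $\pi(s_0)(a_j)$, and the optimal
value is $1$. With probability at least $1-p$, therefore, at least half of the
$2N$ terms $\pi_n(s_0)(a_j)$ are at least $1-\varepsilon$. Hence $g_j(x)\ge c$,
and letting $\delta\to0$ gives $g_j(0)\ge c$. Summing over $j$, we obtain
$1\ge kc>1$, a contradiction.\qed
\end{proof}

The same proof applies to the reachability specification $\Lreach(\{b\})$:
taking $x_j=\delta$ and $x_i=0$ for $i\ne j$ again gives every policy the value
$\pi(s_0)(a_j)$. It applies to limit-average rewards as well, since a reward of
$1$ for each step outside $\bot$ has the safety probability as its expected
long-run average. Moreover, $g_j$ remains a polynomial if the learner may sample
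from any state it likes. Finally, a learner that returns a single policy after
$N$ samples, as in \cite{yang}, is covered by letting it repeat its answer
forever.

\begin{remark}
The theorem does not restrict the size of the MDPs, but two states are enough.
Merge $s_0,\dots,s_k$ into one safe state, from which $a_j$ leads to $\bot$ with
probability $x_j$. In the definition of $g_j$, replace $\pi_n(s_0)(a_j)$ by
$w_j(\pi_n)$, where $w_j(\pi)$ is the probability that $\pi$, run in $\M_0$,
eventually plays only $a_j$. These events are disjoint, so $\sum_jg_j\le1$. For
$x$ as in the proof, $\pi$ stays safe for $t$ steps with probability
$\E[(1-\delta)^{Z_t}]$, where $Z_t$ counts the actions other than $a_j$ among
the first $t$ that $\pi$ plays in $\M_0$. Letting $t\to\infty$ shows that its
value is at most $w_j(\pi)$, so $g_j(x)\ge c$ as before.
\end{remark}

\subsection{Existing Proofs}\label{sec:existing}

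In the MDPs of \cite{alur}, a policy can postpone its decision indefinitely.
Lemma~2 of that paper therefore uses an infinite product and a geometric series
to show that two MDPs share no $\varepsilon$-optimal policy. The proof then
chooses the leak $\delta$ in terms of $N$, runs the learner on three MDPs, and
relates three pairs of events through a union bound and a comparison of
individual executions.

The proof in \cite{yang} uses two symmetric MDPs, in which the policy again
decides repeatedly. Their Lemma~2 shows that, conditioned on seeing no rare
transition, the learner succeeds with probability at most $\frac12$ in one of
the two. Their Lemma~3 removes the conditioning and obtains
$N\ge\log(2p)/\log(1-\delta)$, in our notation.

In the proof above, the incompatibility of good policies is just the identity
$\sum_j\pi(s_0)(a_j)=1$, and indistinguishability is just the continuity of a
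polynomial. We never choose $\delta$, estimate the chance of seeing a leak, or
condition on not seeing one. We also cover $p\ge\frac12$, where a learner facing
one of two given MDPs could simply guess. On the other hand, \cite{yang} gives
an explicit bound in terms of $\delta$ and goes on to treat general LTL
formulas. We do not reprove those results.

\section{Reductions}\label{sec:red}

Continuity also explains the other negative result highlighted in \cite{alur},
which concerns rewards. A \emph{discounted reward machine} is a finite
deterministic automaton that reads a run and emits a reward $r_t$ on its
$t^{\text{th}}$ transition, together with a factor $\gamma\in\,]0,1[$. It gives
a policy the value $\E[\sum_t\gamma^tr_t]$.

A \emph{step-wise sampling-based reduction} \cite[Definition~4]{alur} turns a
task $(\M,\phi)$ into a task $(\bar\M,\phi')$ and a map $f$ from policies of
$\bar\M$ to policies of $\M$. We need only two features of that definition: the
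transition probabilities of $\bar\M$ are affine functions of $P$, and nothing
else depends on $P$. The reduction is \emph{optimality preserving} if $f$ maps
optimal policies to optimal policies for every $P$.

\begin{theorem}\label{thm:red}
Let $\phi$ be $\Lsafe(\emptyset)$ or $\Lreach(\{b\})$. There are $S$, $A$,
$s_0$, and $L$ for which no step-wise sampling-based reduction from $\phi$ to a
discounted reward machine is optimality preserving.
\end{theorem}

\begin{proof}
Take $\M_x$ with $k=2$ and $x=(\delta,0)$, and modify it so that $a_2$ leads
from $s_0$ to $s_2$ or $\bot$ with probability $\frac12$ each. Call the result
$\Nn_\delta$. Starting with $a_2$ has value $\frac12$. For safety, starting with
$a_1$ has value $1$ if $\delta=0$ and value $0$ otherwise, and for reachability
these values are exchanged. Hence no policy is optimal both in $\Nn_0$ and in
some $\Nn_\delta$ with $\delta>0$.

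A finite MDP with discounted rewards has a deterministic positional policy that
is optimal among all policies \cite[Chapter~6]{puterman}. Apply this to the
product of $\bar\Nn_\delta$ with the reward machine. Such policies form a finite
set that does not depend on $\delta$, so one of them, $\bar\pi$, is optimal
along a sequence of positive $\delta$ tending to $0$. The discounted value of
any fixed policy is continuous in $\delta$, because its partial sums are
polynomials that converge uniformly. Thus $\bar\pi$ is also optimal at
$\delta=0$. If the reduction preserved optimality, then $f(\bar\pi)$ would be
optimal both in $\Nn_0$ and in some $\Nn_\delta$ with $\delta>0$, a
contradiction.\qed
\end{proof}

For reachability, the case where $\bar\M=\M$ and $f$ is the identity is
Theorem~1 of \cite{alur}. The general case rules out the discounted alternative
in Open Problem~2 of that paper. In contrast, optimality preserving translations
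to limit-average reward machines do exist~\cite{le}.

\section{Concluding Remarks}

We have derived the non-existence of PAC-MDP algorithms for safety from one
observation. After boundedly many samples, the expected output of a learner is
a polynomial in the transition probabilities, whereas the best action can jump
when one of them vanishes. The same jump obstructs reductions to discounted
rewards. The proof also shows why a known lower bound on the positive transition
probabilities helps, as in \cite{ashok}: it forbids the limit $\delta\to0$.

\begin{thebibliography}{10}

\bibitem{akshay}
Akshay, S., Bansal, S., Mahla, G.: Certifying almost-sure reachability in
unknown MDPs. arXiv:2610.18119 (2026)

\bibitem{alur}
Alur, R., Bansal, S., Bastani, O., Jothimurugan, K.: A framework for
transforming specifications in reinforcement learning. In: Principles of Systems
Design. Springer (2022). arXiv:2111.00272

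\bibitem{ashok}
Ashok, P., K\v{r}et\'{\i}nsk\'{y}, J., Weininger, M.: PAC statistical model
checking for Markov decision processes and stochastic games. In: Computer Aided
Verification. pp. 497--519. Springer (2019)

\bibitem{auer}
Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic
multiarmed bandit problem. SIAM Journal on Computing \textbf{32}(1), 48--77
(2002)

\bibitem{bahadur}
Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures
in nonparametric problems. Annals of Mathematical Statistics \textbf{27}(4),
1115--1122 (1956)

\bibitem{keane}
Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Transactions on Modeling
and Computer Simulation \textbf{4}(2), 213--219 (1994)

\bibitem{le}
Le, X.B., Wagner, D., Witzman, L., Rabinovich, A., Ong, L.: Reinforcement
learning with LTL and $\omega$-regular objectives via optimality-preserving
translation to average rewards. In: Advances in Neural Information Processing
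Systems (2024). arXiv:2410.12175

\bibitem{littman}
Littman, M.L., Topcu, U., Fu, J., Isbell, C., Wen, M., MacGlashan, J.:
Environment-independent task specifications via GLTL. arXiv:1704.04341 (2017)

\bibitem{puterman}
Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic
Programming. Wiley (1994)

\bibitem{svoboda}
Svoboda, J., Bansal, S., Chatterjee, K.: Reinforcement learning from
reachability specifications: PAC guarantees with expected conditional distance.
In: International Conference on Machine Learning. PMLR, vol.~235,
pp. 47331--47344 (2024)

\bibitem{yang}
Yang, C., Littman, M.L., Carbin, M.: On the (in)tractability of reinforcement
learning for LTL objectives. In: International Joint Conference on Artificial
Intelligence. pp. 3650--3658 (2022). arXiv:2111.12679

\end{thebibliography}

\end{document}
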